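# How far back must quantum multiplicative weights look? Tight query exponents at constant accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sublinear quantum classifiers of Li, Chakrabarti and Wu rest on a quantum multiplicative weights method that re-reads all earlier updates in every round. We determine how much of the past a quantum learner needs. Consider $n$ experts, $T$ rounds of gains fixed in advance, and a learner with unlimited quantum memory that can query only the last $W$ gain vectors. For fixed $\epsilon\in(0,1)$ and $\omega(\log n)\le T\le \mathrm{poly}(n)$, we prove that the optimal number of queries for expected regret $\epsilon T$ is $n^{\kappa+o(1)}$, where

$$\kappa=\min\Big\{1,\ \max\Big\{\tfrac12,\ \tfrac14+\tfrac{3\tau}4,\ 1-\tfrac{3\rho}2,\ 1-\tfrac\rho2-\tau\Big\}\Big\}.$$

Here $\tau=\log_n(T/W)$, $\rho=WL(\epsilon)/\ln n$, and $L$ is the optimal function in Pinsker's inequality. In particular, a window of $o(\log n)$ rounds allows no polynomial quantum speedup. The shortest window that allows the quadratic speedup has $(\frac13+o(1))\ln n/L(\epsilon)$ rounds. As a side result, sampling from the multiplicative weights distribution itself takes $\Omega(n)$ queries unless the window covers all but $O(\eta^{-1}\log n)$ rounds, where $\eta\le1$ is the learning rate.

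## 1 Introduction

**Motivations.** Prediction with expert advice underlies many training algorithms. In each round $t\in[T]$ a learner picks an expert $i_t\in[n]$, after which a gain vector $g_t\in[0,1]^n$ becomes available. The goal is small regret:

$$\max_{i\in[n]}\sum_{t=1}^T g_t(i)-\mathbb E\sum_{t=1}^T g_t(i_t)\le\epsilon T.\tag{1}$$

The multiplicative weights (MW) method picks $i$ with probability proportional to $\exp(\eta\sum_{s<t}g_s(i))$. A classical implementation stores $n$ weights and never returns to an old gain vector.

Li, Chakrabarti and Wu [13] implemented MW with $\tilde O(\sqrt n)$ quantum queries at constant accuracy. This gives the speedup in $n$ in their algorithms for classification and zero-sum games. Their implementation rebuilds the weight state from the whole history in every round. They call this an intrinsic difficulty and identify it as the main cause of their larger dependence on $\epsilon$ [13, Section 3.1], but do not prove it necessary. Could a learner carry a quantum state forward and consult only recent updates? We study the question in the following model.

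> **Quantum input model with window $W$:** after choosing $i_t$, the learner can coherently query the entries of $g_{t-W+1},\dots,g_t$. Older vectors are unavailable. Quantum memory and computation are unrestricted.

**Contributions.** We find the query exponent for every window length. Let $\mathrm{KL}$ denote the relative entropy of Bernoulli distributions, and define

$$L(\epsilon)=\min_{0<\mu\le1-\epsilon}\mathrm{KL}(\mu+\epsilon\,\|\,\mu),\qquad T^*=\frac{\ln n}{L(\epsilon)}.$$

The function $L(\epsilon)=2\epsilon^2+O(\epsilon^4)$ gives the sharp form of Pinsker's inequality [18]. MW attains (1) once $T\ge T^*$ (Lemma 1).

**Theorem 1 (Main theorem).** *Fix $\epsilon\in(0,1)$. Let $\omega(\log n)\le T\le\mathrm{poly}(n)$ and $1\le W\le T$, and put $\rho=W/T^*$ and $\tau=\log_n(T/W)$. The least total number of queries with which a quantum learner with window $W$ achieves (1) on every fixed gain sequence is $n^{\kappa+o(1)}$, where*

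$$\kappa=\min\Big\{1,\ \max\Big\{\tfrac12,\ \tfrac14+\tfrac{3\tau}4,\ 1-\tfrac{3\rho}2,\ 1-\tfrac\rho2-\tau\Big\}\Big\}.$$

The classical exponent is $1$ for every window. Theorem 1 has three notable consequences.

- **Short horizons.** For $T=n^{o(1)}$, the exponent falls linearly from $1$ to $1/2$ as $W$ grows to $T^*$. The lower bound also holds at the horizon $T=\Theta(\log n)$ used in [13]. There, the quadratic speedup requires a constant fraction of the whole history.
- **No speedup.** If $W=o(\log n)$ or $T/W\ge n$, then $n^{1-o(1)}$ queries are needed.
- **Full speedup.** We have $\kappa=1/2$ exactly when $\tau\le1/3$ and $\rho\ge1-2\tau$. A longer game therefore compensates for a shorter window, down to $W\approx T^*/3$ at $T\approx n^{1/3}$. All four terms of the maximum agree at that point.

These are bounds on queries, not gates. The lower bound constrains every replacement for the MW step that guarantees (1) on all gain sequences. It does not constrain offline classification algorithms. The upper bound is for gains fixed in advance, and we do not claim it for the adaptive gains of a primal-dual loop.

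**Application to weight states.** Reproducing the MW distribution needs more of the past than achieving small regret. Proposition 1 shows that it costs $\Omega(n)$ queries whenever $W\le T-2\lceil\ln(9n)/\eta\rceil$. With the parameters of the zero-sum game algorithm of [13], this threshold is $(1-\epsilon-o(1))T$.

**Related works.** We compare with the following lines of work.

- Quantum MW was developed further by van Apeldoorn and Gilyén [2], Rebentrost et al. [16] and Bouland et al. [5]. These algorithms keep access to all past updates, which is the case $W=T$.
- The closest lower bounds are by Regev and Schiff [17] for faulty search and by Buchholz, Kübler and Schölkopf [8] for best-arm identification. The latter show that there is no speedup if each random reward vector can be queried only once, and a quadratic speedup in $n$ if vectors can be reused indefinitely. Our learner may query a vector repeatedly, and uncompute, until it expires, so their lower bound does not apply. Like these works, we charge progress against a loss of coherence. Our Lemma 5 is a form of the recording method [19, 12].
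- Classical learners with little memory keep a pool of promising experts [15], as our algorithm does. The sliding-window model of [7] concerns regret over recent rounds, whereas our window restricts access to the input.
- Our algorithm also borrows the sampling of one round per phase [3], counting by small qubit rotations [1], and dyadic counters [11].

## 2 Preliminaries

**Quantum oracle.** Gains have finite binary representations. In round $t$ the oracle maps $|i,s,y\rangle$ to $|i,s,y\oplus g_s(i)\rangle$ if $t-W<s\le t$, and acts trivially otherwise. We view $g$ as a matrix with a row for each expert and a column for each round.

**Quantum complexity measure.** A learner makes $q$ queries if every run uses at most $q$ in total. Their placement may depend on measurement outcomes. For lower bounds we defer all measurements. The learner becomes a unitary circuit with controlled queries, whose final state $\psi(g)$ records $i_1,\dots,i_T$. The squared norms of the components on which a query is switched on, summed over the circuit, give the expected number of queries.

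**Known subroutines.** Given coherent access to a list of $A\le\mathrm{poly}(n)$ numbers, each of the following can be done with error $n^{-c}$, for any fixed $c$.

- **(Q1)** Find the maximum, with $\tilde O(\sqrt A)$ accesses [10].
- **(Q2)** If the numbers are positive, sample an index with probability proportional to its value, with $\tilde O(\sqrt A)$ accesses [13, Proposition 1].
- **(Q3)** If the numbers are bits with at most $B\ge1$ ones, count the ones, with $\tilde O(\sqrt{AB})$ accesses [6].

We also use that MW with a suitable rate has expected regret at most $\sqrt{T\ln n/2}$ [9, Theorem 2.2].

**Notations.** We take $n$ large. The symbols $\tilde O$ and $\lesssim$ hide powers of $\log n$ and constants depending on the fixed parameters. A dyadic interval has the form $(j2^h,(j+1)2^h]$. Put $M=T/W$, and for $\gamma\in(0,1)$ define

$$\Phi_\gamma=\min\Big\{n,\ \sqrt n+n^{1/4}M^{3/4}+nb^{3/2}+\frac{n\sqrt b}{M}\Big\},\qquad b=e^{-WL(\gamma)}.$$

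Thus $\Phi_\epsilon=\Theta(n^\kappa)$. Joint convexity of $\mathrm{KL}$ makes $L$ convex, hence continuous on $(0,1)$.

## 3 Learning with a window

### 3.1 Techniques

**Random panels.** We cut time into about $M$ blocks, each fitting in a window. In each block we run quantum MW on a random panel of about $1/\beta$ experts. This costs about $M/\sqrt\beta$ queries in total, and it requires $\beta\gtrsim b$. Call an expert *marked* in a block if it beats the entire panel. At most a $\beta$ fraction is marked, and only frequently marked experts can cause large regret.

**Counting in amplitudes.** To find those experts, we rotate a qubit for each marked expert by a small angle. The rotations add coherently across blocks, even after the underlying gains expire. Each step is cheap if few qubits are excited and few excited qubits belong to marked experts.

**Feeding the counters back.** The second condition can fail when marks are correlated over time. We therefore measure auxiliary counters on every dyadic time scale and draw half of each panel from the experts they report. This controls the third moment of the counters, and hence their cost, which becomes about $n\sqrt\beta(\beta+1/M)+\sqrt n$. Optimizing $\beta$ gives the following bound.

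**Theorem 2.** *Fix $0<\gamma<\epsilon<1$, and let $\omega(\log n)\le T\le\mathrm{poly}(n)$ and $1\le W\le T$. There is a learner with window $W$ that achieves (1) on every fixed gain sequence with $\tilde O(\Phi_\gamma)$ queries.*

### 3.2 Two classical lemmas

**Lemma 1.** *The minimum defining $L(\gamma)$ is attained at some $\mu<1-\gamma$. For a rate $\eta$ depending only on $\gamma$, MW on at most $e^{\ell L(\gamma)}$ experts has expected regret at most $\gamma\ell$ over $\ell$ rounds.*

*Proof.* The objective tends to $\infty$ as $\mu\to0$. Its derivative is

$$\ln\frac{(\mu+\gamma)(1-\mu)}{\mu(1-\mu-\gamma)}-\frac{\gamma}{\mu(1-\mu)},$$

which tends to $+\infty$ as $\mu\to1-\gamma$. So a minimizer $\mu$ is interior, and there the two terms have a common value $\eta>0$.

The function $F(x)=\eta(x+\gamma)-\ln(1-x+xe^\eta)$ is convex. Substitution gives $F(\mu)=L(\gamma)$ and $F'(\mu)=0$, so $F\ge L(\gamma)$ on $[0,1]$.

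Let $x_t$ be the expected gain of MW in round $t$. In that round the total weight grows by a factor at most $1-x_t+x_te^\eta$. If $G$ is the best expert's total gain, then

$$\eta G\le\ell L(\gamma)+\sum_t\ln(1-x_t+x_te^\eta)\le\eta\sum_t(x_t+\gamma).\qquad\square$$

**Lemma 2.** *(a) A learner for $\lfloor T/a\rfloor$ rounds with window $\ell$ and expected regret $R$ yields a learner for $T$ rounds with window $a\ell$, the same number of queries, and expected regret at most $aR+a$.*

*(b) If $T=\omega(\log n)$, a classical learner with window $1$ has expected regret $o(T)$ and reads at most $\ln^2n$ gain vectors.*

*Proof.* (a) Cut time into segments of length $a$ and pick a uniformly random round in each. Simulate the given learner on the picked rounds, and play each of its choices throughout the corresponding segment. That choice is independent of the round picked in the segment. So, for the learner and for every fixed expert, the expected gain on a segment is $a$ times the expected gain in its picked round. Fewer than $a$ rounds are left over.

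(b) Apply this construction to MW with $a=\lceil T/\ln^2n\rceil$, reading each picked vector in its own round. The regret is at most $\sqrt{aT\ln n/2}+a=o(T)$. $\square$

### 3.3 The algorithm

Put $\delta=(\epsilon-\gamma)/3$ and $\ell=\min\{W,\lceil2\ln n/L(\gamma)\rceil\}$. Apply Lemma 2(a) with $a=\max\{1,\lfloor W/(\ell\ln n)\rfloor\}=o(T)$. It then suffices to achieve average regret $\gamma+2\delta+o(1)$ over $T'=\lfloor T/a\rfloor=\omega(\log n)$ rounds with window $\ell$.

Cut these rounds into $N=\lfloor T'/\ell\rfloor$ blocks of length $\ell$. Then $N\to\infty$ and $N=\tilde\Theta(M)$. The leftover rounds contribute $o(T')$ regret. Set

$$\beta=\max\Big\{10\,e^{-\ell L(\gamma)}\ln n,\ \min\big\{N^2/n,\sqrt{N/n}\big\}\Big\}.\tag{2}$$

If $\beta\ge1$, then $\Phi_\gamma\gtrsim n$ and Lemma 2(b) proves Theorem 2. So assume $\beta<1$, which gives $N<n$. Note also that $\beta\ge1/n$.

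Let $K=\lceil4\ln n/\beta\rceil$, so that $2K\le e^{\ell L(\gamma)}$, and let $r=\lceil\ln^4n\rceil$. Let $D$ be the largest power of two not exceeding $\min\{N,\ \beta^{-1}\ln n,\ \sqrt{\beta n}\ln n\}$, and put $\lambda=1/D$. Then $D\to\infty$ and

$$\beta\lesssim\lambda,\qquad 1\lesssim\beta n\lambda^2,\qquad \lambda\lesssim \frac1N+\beta+\frac1{\sqrt{\beta n}}.\tag{3}$$

Group the blocks into $D$ consecutive nonempty *epochs* of at most $2N/D$ blocks each. Write $R(\theta)$ for the rotation taking $|0\rangle$ to $\cos\theta|0\rangle+\sin\theta|1\rangle$.

> **Algorithm 1: Quantum learner with a window.**
>
> 1. Start with an empty pool $C$. For each dyadic $I\subseteq[D]$, create a register with $r$ qubits per expert, all in state $|0\rangle$.
> 2. For each epoch $s=1,\dots,D$, choose one of its blocks uniformly as the *probe*, and proceed as follows.
>    - (a) In every block, draw a fresh panel $P$ of $K$ uniform samples from $[n]$ and, if $C\neq\emptyset$, $K$ uniform samples from $C$. Run the MW of Lemma 1 on $P$ using (Q2), and call its choices $j_t$. With $G(i)$ the gain of $i$ in the block, define the marked set $S=\{i:G(i)>\max_{j\in P}G(j)\}$.
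>    - (b) In the last round of the probe, compute $\max_{j\in P}G(j)$ using (Q1). Let $S_s$ be the probe's marked set. In every register with $s\in I$, apply $R(\lambda)$ to all qubits of the experts in $S_s$.
>    - (c) At the end of the epoch, measure every register with $\max I=s$. Let $C_I$ be the set of experts showing at least one $1$, and add it to $C$.
> 3. Let *virtual expert* $i$ play $i$ while $i\in C$, and $j_t$ before that. Make the actual choices by running Lemma 2(b) on the virtual experts, with independent randomness.

Marked sets are never listed. Once the panel maximum is known, a coherent membership test for $S_s$ takes $O(\ell)$ queries inside the window.

### 3.4 Size of the counters

We first analyze the *ideal run*, in which all subroutines and rotations are exact. Put

$$\theta_{I,i}=\lambda\,|\{s\in I:i\in S_s\}|,\qquad \theta_i(s)=\lambda\,|\{s'\le s:i\in S_{s'}\}|.$$

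These angles lie in $[0,1]$.

**Lemma 3.** *With probability $1-O(n^{-3})$, the ideal run has the following properties. The final pool has size $\lesssim\beta n\lambda$. Every $i$ with $\theta_i(s)\ge\delta$ is in the pool after epoch $s$. For every $s$,*

$$\sum_{i\in[n]}(\theta_i(s-1)+\lambda)^2\lesssim n\lambda^2,\qquad\sum_{i\in S_s}(\theta_i(s-1)+\lambda)^2\lesssim\beta n\lambda^2.\tag{4}$$

*Proof.* A panel misses the best $\lfloor\beta n\rfloor+1$ experts of its block with probability at most $(1-\beta)^K\le n^{-4}$. The same argument applies within the current pool. So with probability $1-O(n^{-3})$, in every epoch,

$$|S_s|\le\beta n,\qquad|S_s\cap C|\le\beta|C|.\tag{5}$$

Condition on the classical history just before register $I$ is measured. The register is in a product state. The events $i\in C_I$ are therefore independent, with probabilities

$$1-\cos^{2r}\theta_{I,i}\in[\theta_{I,i}^2/2,\ r\theta_{I,i}^2].$$

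Consider all level sets $Y=\{i:G(i)>v\}$ of all blocks. There are at most $n(n+1)$ of them, and they are fixed by the input. By Chernoff and union bounds, with probability $1-O(n^{-3})$, for all $I$ and $Y$,

$$\sum_{i\in Y}\theta_{I,i}^2\lesssim|C_I\cap Y|+1,\qquad|C_I|\lesssim\sum_i\theta_{I,i}^2+1.\tag{6}$$

By the choice of $r$, we may also assume that $i\in C_I$ whenever $\theta_{I,i}\ge\delta/(1+\log_2D)$. Every prefix $[s]$ is a disjoint union of at most $1+\log_2D$ dyadic intervals, all measured by the end of epoch $s$. This proves the second property.

Let $F_j=\sum_i\theta_i(D)^j$. By (5), $F_1\le\beta n$. Summing (6) over the dyadic intervals, one scale at a time, bounds the final pool size by $\tilde O(F_2+D)$.

Now decompose $[s-1]$ into dyadic intervals and apply (6) with $Y=S_s$. This is allowed because (6) holds for all level sets simultaneously. The corresponding sets $C_I$ lie in the pool of epoch $s$. Hence Cauchy–Schwarz, (5) and (3) give

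$$\sum_{i\in S_s}(\theta_i(s-1)+\lambda)^2\lesssim\beta(F_2+D)+1+\beta n\lambda^2\lesssim\beta F_2+\beta n\lambda^2.\tag{7}$$

Epoch $s$ increases $\sum_i\theta_i^3$ by at most $3\lambda$ times the left side of (7). As $\lambda D=1$, we get $F_3\lesssim\beta F_2+\beta n\lambda^2$. By Cauchy–Schwarz,

$$F_2^2\le F_1F_3\lesssim\beta^2nF_2+(\beta n\lambda)^2.$$

So $F_2\lesssim\beta^2n+\beta n\lambda\lesssim\beta n\lambda$. The pool bound and (4) now follow from (3) and (7). $\square$

### 3.5 Implementation of the rotations

**Lemma 4.** *When (4) holds, the rotations of step 2(b) can be applied to the ideal state with error $O(n^{-4})$, using $\tilde O(n\lambda^2\sqrt\beta)$ queries.*

*Proof.* For $z\in\{0,1\}$ and the Pauli matrix $Z$,

$$R(\lambda)^z=R(\lambda/2)\,Z^z\,R(-\lambda/2)\,Z^z.$$

Each of the $1+\log_2D$ registers involved therefore needs only two input-dependent operations. Each operation multiplies a basis state by $(-1)^x$, where $x$ counts its ones that belong to experts in $S_s$.

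At both moments the register is in a product state, and the qubits of expert $i$ have angle at most $\theta_i(s-1)+\lambda$ in absolute value. Apply a Chernoff bound with (3) and (4). All but $n^{-10}$ of the squared norm lies on strings with at most $A=\tilde O(n\lambda^2)$ ones, of which at most $B=\tilde O(\beta n\lambda^2)$ belong to $S_s$.

Controlled on the string, run (Q3) coherently on the list of its ones, apply the sign, and uncompute. This takes $\tilde O(\sqrt{AB})$ membership tests. $\square$

### 3.6 Proof of Theorem 2

We first bound the regret of the ideal run. Fix a best expert $i$, and consider a block in which $i\notin C$. Condition on the panel. If $i$ is unmarked, Lemma 1 shows that the choices $j_t$ fall short of $G(i)$ by at most $\gamma\ell$ in expectation. If $i$ is marked, they fall short by at most $\ell$.

By Lemma 3, the expected number of probes in which $i$ is marked and outside the pool is at most $\delta D+2$. The pool is frozen during an epoch, so the choice of probe is independent of that epoch's marked sets. The expected number of all such blocks is therefore at most

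$$(2N/D)(\delta D+2)=(2\delta+o(1))N.$$

Thus virtual expert $i$ is within $(\gamma+2\delta+o(1))T'$ of expert $i$ in expectation. The virtual gains do not depend on the randomness of step 3, so that step loses only $o(T')$ more.

Now replace the ideal operations by their implementations, from last to first. There are $\tilde O(n)$ replacements. Each acts on a state of the ideal run and contributes error $O(n^{-3})$, by Lemmas 3 and 4. We also stop querying if the pool exceeds its bound. The average regret changes by $o(1)$.

It remains to count queries. The panels cost $\tilde O(N/\sqrt\beta)$. A virtual gain vector takes $|C|+1$ queries to read, so step 3 costs $\tilde O(\beta n\lambda)$. The rotations cost $\tilde O(n\lambda\sqrt\beta)$. By (3), the total is

$$\tilde O\Big(\frac N{\sqrt\beta}+\frac{n\sqrt\beta}N+n\beta^{3/2}+\sqrt n\Big).$$

By (2), the first term is at most $\sqrt n+n^{1/4}N^{3/4}$. If the second entry attains the maximum in (2), the two middle terms obey the same bound. Otherwise $\ell=W$ and $\beta=10b\ln n$. In both cases the total is $\tilde O(\Phi_\gamma)$. $\square$

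## 4 Quantum lower bounds

**Theorem 3.** *Fix $0<\epsilon<\gamma<1$, and let $1\le W\le T\le\mathrm{poly}(n)$. Every learner with window $W$ that achieves (1) on all $g\in\{0,1\}^{n\times T}$ makes at least $n^{-o(1)}\Phi_\gamma$ queries.*

We hide one persistently good expert among decoys that have rare good stretches. The density of these stretches varies on every dyadic time scale. We show that a circuit which responds strongly to the good expert must also respond to the decoys, and that responding to many decoys takes many queries.

### 4.1 Sensitivity to rare entries

**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be independent, and let row $i$ of a Boolean matrix $g$ be a function of $\xi_i$. Suppose each entry differs from a fixed default value with probability at most $\beta$. If $\mathbb E_i$ averages over $\xi_i$, then*

$$\sum_i\mathbb E\|\psi-\mathbb E_i\psi\|^2\le2\sqrt\beta\,\bar q.$$

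*Here $\bar q$ is the expected number of queries in rounds whose window contains a nonconstant entry.*

*Proof.* View the current state as a unit vector $\Psi$ in the space of square-integrable vector-valued functions of $\xi$. Then $\mathbb E_i$ is an orthogonal projector. It commutes with input-independent gates and with queries to other rows.

Let $\Pi_{i,s}$ project onto the component that queries entry $(i,s)$. On this component the query is $O'+\chi(O''-O')$, where $O',O''$ are fixed unitaries and $\chi$ indicates a non-default value. We have

$$\|[\mathbb E_i,\chi]\|=\|(1-\mathbb E_i)\chi\mathbb E_i\|\le\sqrt\beta.$$

So a query changes $\|(1-\mathbb E_i)\Psi\|^2$ by at most $2\sqrt\beta\sum_s\|\Pi_{i,s}\Psi\|^2$, and constant entries contribute nothing. This squared norm is initially zero. Sum over $i$ and over the queries. $\square$

### 4.2 The hard inputs

Put $\delta=(\gamma-\epsilon)/10$. Let $N=2^k$ be the largest power of two not exceeding $\delta T/(W+1)$. Cut time into $N$ blocks, each with $m=\lfloor T/N\rfloor-W$ *active* rounds followed by at least $W$ rounds of zero gains. If $\delta T<W+1$, use a single block of $m=T$ active rounds. In both cases $N=\Theta(M)$, $m=O(W)$, and at least $(1-\delta)T$ rounds are active. The active entries of a block can be queried only during that block.

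Fix two Boolean matrices $y^0,y^1$ on the active rounds. A row is described by a *word* of $N$ letters, each a subset of $[m]$. In block $u$, the row copies $y^1$ at the positions in its $u$th letter and $y^0$ at the other active positions. We call the former entries *switched*.

We use one of two families $\mathcal J$ of letters:

- the *long* family $\{\emptyset,[m]\}$;
- when $W=O(\log n)$, the *short* family of all intervals in $[m]$ of length at most $W$, including $\emptyset$.

In both cases $p:=1/((k+1)|\mathcal J|)$ satisfies $1/p\lesssim1$.

Let $0<\beta\le\delta$. Form a directed multigraph on $\{0,\dots,N\}$ with two kinds of edges.

- For each dyadic $(s,t]\subseteq(0,N]$ and each $J\in\mathcal J$, there is a *dyadic edge* $s\to t$ of type $J$. Its label has $t-s$ independent letters, each equal to $J$ with probability $\beta$ and to $\emptyset$ otherwise.
- For each $u\in[N]$, there is a *full edge* $u-1\to u$ labelled $[m]$.

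The *decoy flow* $f$ puts weight $p$ on each dyadic edge and none on full edges. The *planted flow* $f'$ puts $\delta p$ on each dyadic edge and $1-\delta$ on each full edge. The dyadic edges of one type and one length form a path from $0$ to $N$, so both are unit flows.

A flow defines a Markov walk from $0$ to $N$ that chooses outgoing edges in proportion to their weights. Each edge is traversed with probability equal to its weight. Concatenating freshly drawn labels along the walk gives a random word. Each letter of a decoy word is nonempty with probability at most $\beta$. Each letter of a planted word is $[m]$ with probability at least $1-\delta$.

Let $\mathcal D_0$ give all rows independent decoy words. Let $\mathcal D_i$ be the same except that row $i$ gets a planted word. Let $d_i$ be the total variation distance between the learner's outputs under $\mathcal D_0$ and $\mathcal D_i$.

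### 4.3 Detecting the planted row

**Lemma 6.** *For either family and any $y^0,y^1$, a learner with $\frac1n\sum_id_i\ge\delta$ makes $q\gtrsim n\sqrt\beta\,(\beta+1/N)$ queries.*

*Proof.* Fix $i$. Regard states as square-integrable functions of the other rows' words, which have the same law under $\mathcal D_0$ and $\mathcal D_i$. On this Hilbert space, block $u$ applies a unitary $U_u(J)$ that depends only on the $u$th letter $J$ of row $i$. For an edge $e$, let $U_e$ be the product of these unitaries along its random label.

**Step 1: mean trajectories.** Let $v_t$ be the mean state after block $t$, conditioned on the decoy walk of row $i$ visiting $t$. Define $v'_t$ likewise for the planted walk. These vectors have norm at most $1$, and $v_0=v_0'$ is a unit vector. Put

$$V=1-\|v_N\|^2=\mathbb E_{\mathcal D_0}\|\psi-\mathbb E_i\psi\|^2,\qquad\Delta=1-\langle v_N',v_N\rangle.$$

Draw the two words of row $i$ independently and keep the other rows equal. The final states then have expected squared distance $2\,\mathrm{Re}\,\Delta$. Hence $d_i^2\le2|\Delta|$.

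For $e:s\to t$, define the errors $\alpha_e=U_ev_s-v_t$ and $\alpha'_e=U_ev'_s-v'_t$. By the Markov property, at every node $t>0$,

$$\sum_{e\text{ into }t}f_e\,\mathbb E\alpha_e=0,\qquad\sum_{e\text{ into }t}f'_e\,\mathbb E\alpha'_e=0.\tag{8}$$

By (8) and unitarity, the sum of $f_e\mathbb E\|\alpha_e\|^2$ over edges into $t$ equals the sum of $f_e(\|v_s\|^2-\|v_t\|^2)$ over those edges. This telescopes along the flow, and similarly for $f'$:

$$\sum_ef_e\,\mathbb E\|\alpha_e\|^2=V,\qquad\sum_ef'_e\,\mathbb E\|\alpha'_e\|^2\le1.\tag{9}$$

Unitarity also gives $\langle v_s',v_s\rangle=\langle v_t'+\alpha_e',v_t+\alpha_e\rangle$. Sum this against $f'$ and use (8). With $x_e=\mathbb E\langle v_t',\alpha_e\rangle$, we obtain

$$\Delta=\sum_ef'_e\,x_e+\sum_ef'_e\,\mathbb E\langle\alpha_e',\alpha_e\rangle.\tag{10}$$

**Step 2: comparing scales.** Let a dyadic edge $e:s\to t$ have halves $e_1:s\to c$ and $e_2:c\to t$ of the same type. Couple the labels by concatenation. Then

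$$\alpha_e=U_{e_2}\alpha_{e_1}+\alpha_{e_2},\qquad v_t'=U_{e_2}v_c'-\alpha_{e_2}',$$

and consequently

$$x_e=x_{e_1}+x_{e_2}-\mathbb E\langle\alpha'_{e_2},U_{e_2}\alpha_{e_1}\rangle.$$

Apply this repeatedly, starting from the edge $0\to N$. For that edge, (9) gives $|x_e|\le\sqrt{V/p}$. By Cauchy–Schwarz and (9), the absolute values of all correction terms sum to at most $\sqrt{V/(\delta p^2)}$. So for every type $J$ and every $h\le k$,

$$\Big|\sum_{e\text{ of type }J,\text{ length }2^h}x_e\Big|\lesssim\sqrt V.\tag{11}$$

For any letter $J$, put $\alpha_u(J)=U_u(J)v_{u-1}-v_u$ and define $\alpha'_u(J)$ similarly. Let $X(J)=\sum_u\langle v_u',\alpha_u(J)\rangle$. For $h=0$, the sum in (11) is $\beta X(J)+(1-\beta)X(\emptyset)$. Using (11) for types $\emptyset$ and $J$, and (9) for edges of length one, we get for all $J\in\mathcal J$

$$|X(J)|\lesssim\frac{\sqrt V}\beta,\qquad\sum_u\|\alpha_u(J)\|^2\lesssim\frac V\beta,\qquad\sum_u\|\alpha'_u(J)\|^2\lesssim\frac1\beta.\tag{12}$$

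**Step 3: assembling a full block.** We claim that the first two bounds in (12) hold for $J=[m]$. This is immediate for the long family. For the short family, fix $u$ and omit it from $U,\alpha,\alpha'$. For $s\in[m]$, put

$$J_s^+=(s-W,s]\cap[m],\qquad J_s^-=J_s^+\setminus\{s\}.$$

Write $[s]=\{1,\dots,s\}$ and $[0]=\emptyset$. The window implies the identity

$$U([s])\,U([s-1])^{-1}=U(J_s^+)\,U(J_s^-)^{-1}=:H_s.\tag{13}$$

Indeed, on each side the two letters agree before position $s$, so the gates before round $s$ of the block cancel. The remaining gates see only positions greater than $s-W$. On those positions, $[s]$ agrees with $J_s^+$ and $[s-1]$ agrees with $J_s^-$.

Identity (13) gives

$$\alpha([s])=\alpha(J_s^+)+H_s\big(\alpha([s-1])-\alpha(J_s^-)\big),\qquad H_sv_u'-v_u'=\alpha'(J_s^+)-H_s\alpha'(J_s^-).\tag{14}$$

Let $A_u=\sum_s(\|\alpha(J_s^+)\|+\|\alpha(J_s^-)\|)$, and define $A_u'$ likewise from $\alpha'$. Since $J_1^-=\emptyset$, (14) gives $\|\alpha([s])\|\le A_u$ for all $s$. It also gives $\sum_s\|H_s^\dagger v_u'-v_u'\|\le A_u'$.

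Take the inner product of the first identity in (14) with $v_u'$, and sum over $s$. Replacing every $H_s$ by the identity causes total error at most $2A_uA_u'$. Summing over $u$,

$$\Big|X([m])-X(\emptyset)-\sum_s\big(X(J_s^+)-X(J_s^-)\big)\Big|\le2\sum_uA_uA_u'.$$

As $m=O(\log n)$, (12) gives $\sum_uA_u^2\lesssim V/\beta$ and $\sum_u(A_u')^2\lesssim1/\beta$. The right side is thus $\lesssim\sqrt V/\beta$, and the claim follows.

**Step 4: conclusion.** The claim and Cauchy–Schwarz also give $|X([m])|\lesssim\sqrt{NV/\beta}$. In the first sum of (10), the full edges contribute $(1-\delta)X([m])$, and the dyadic edges contribute $\tilde O(\sqrt V)$ by (11). The second sum is $\tilde O(\sqrt{V/\beta})$ by Cauchy–Schwarz, (9) and the claim. Therefore

$$d_i^4\le4|\Delta|^2\lesssim\frac V\beta\min\{N,1/\beta\}.$$

Sum over $i$. The left sides total at least $\delta^4n$ by convexity. The values of $V$ total at most $2\sqrt\beta\,q$ by Lemma 5. Rearranging proves the lemma. $\square$

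### 4.4 Proof of Theorem 3

**The term $\sqrt n$.** Let one row be all ones and the others zero. The learner's choice in a random round finds that row with probability at least $1-\epsilon$. Unstructured search with constant success probability takes $\Omega(\sqrt n)$ queries [4].

**From regret to detection.** For the other terms, we take the entries of $y^0$ to be independent with mean $\mu$. We draw $y^1$ independently, with every entry of mean at least $\mu+\gamma$. We then choose $i^*$ uniformly and draw the input from $\mathcal D_{i^*}$.

In a uniformly random active round, let $p_*$ be the probability that the learner plays $i^*$. Let $p_{\rm dec}$ be the probability that it plays a switched entry of another row.

Expert $i^*$ gains at least $\mu+\gamma-\delta$ per active round in expectation. The learner gains at most $\mu+p_*+p_{\rm dec}$, since $i_t$ is independent of column $t$ of $y^0$. If $p_*+p_{\rm dec}<8\delta$, the regret exceeds $(1-\delta)(\epsilon+\delta)T\ge\epsilon T$.

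So $p_{\rm dec}\le6\delta$ forces $p_*\ge2\delta$. Under $\mathcal D_0$, the probability of playing an independent uniform $i^*$ is $1/n$. Hence some fixed $y^0,y^1$ satisfy the hypothesis of Lemma 6, and

$$p_{\rm dec}\le6\delta\quad\Longrightarrow\quad q\gtrsim n\sqrt\beta\,(\beta+1/N).\tag{15}$$

**The term $n^{1/4}M^{3/4}$.** Use the long family, with $y^0\equiv0$, $y^1\equiv1$ and $\beta=\delta\min\{1,\sqrt{N/n}\}$.

Fix an active round $t$ of block $u$. Condition on $i^*$, its word, all decoy walks, and all letters outside block $u$. The indicators $\chi_j$ that decoy $j$ is switched in block $u$ are then independent, with means at most $\beta$. Let $\Pi_j$ project onto $i_t=j$, and let $\mathbb E_j$ average over $\chi_j$. Splitting $\psi$ into $\mathbb E_j\psi$ and the remainder gives

$$\mathbb E\,\chi_j\|\Pi_j\psi\|^2\le2\beta\,\mathbb E\|\Pi_j\psi\|^2+2\,\mathbb E\|\psi-\mathbb E_j\psi\|^2.$$

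By Lemma 5, the sum over $j$ is at most $2\beta+4\sqrt\beta\,\bar q_u$, where $\bar q_u$ is the expected number of queries in block $u$. Averaging over the conditioning and the rounds gives

$$p_{\rm dec}\le2\beta+4\sqrt\beta\,q/N.$$

So either $q>\delta N/\sqrt\beta$, or (15) gives $q\gtrsim n\beta^{3/2}$. In both cases $q\gtrsim\min\{n,n^{1/4}M^{3/4}\}$.

**The terms involving $b$.** We may assume $W\le\ln n/L(\gamma)$, since otherwise both terms are at most $\sqrt n$. Use the short family, and let $\mu$ be the minimizer in Lemma 1.

Put $\ell=\lceil\sqrt{\ln n}\rceil$ and $h=\lceil(\mu+\gamma)\ell\rceil$. Independently for each row and block, let $y^1$ be a concatenation of independent uniform strings of length $\ell$ and weight $h$, truncated to length $m$. The standard bound for types states that

$$\Pr[\mathrm{Bin}(\ell,\mu)=h]\ge e^{-\ell\,\mathrm{KL}(h/\ell\|\mu)}/(\ell+1).$$

An interval of length at most $W$ meets at most $W/\ell+2$ of the strings. On such an interval, the law of $y^1$ is therefore pointwise at most $\Lambda$ times the law of $y^0$, where

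$$\Lambda=\big((\ell+1)e^{\ell\,\mathrm{KL}(h/\ell\|\mu)}\big)^{W/\ell+2}=e^{WL(\gamma)}n^{o(1)}.$$

Set $\beta=\delta/\Lambda=b\,n^{-o(1)}$.

Fix an active round $t$ of block $u$ and a row $j$. Condition on a value of $i^*\ne j$, the other rows, the walk of row $j$, and its entries outside block $u$. The walk fixes a type $J$ for this block. A coin of bias $\beta$ decides whether $J$ is used. Since $|J|\le W$,

$$\Pr[i_t=j,\ \text{coin on}]\le\beta\Lambda\Pr[i_t=j\mid\text{coin off}]\le\frac{\beta\Lambda}{1-\beta}\Pr[i_t=j].$$

Averaging and summing over $j$ gives $p_{\rm dec}\le2\delta$. Now (15) yields $q\ge n^{1-o(1)}\sqrt b\,(b+1/M)$. Together, the three bounds prove Theorem 3. $\square$

*Proof of Theorem 1.* Replacing $\epsilon$ by $\gamma$ in $\Phi_\epsilon=\Theta(n^\kappa)$ multiplies $\rho$ by $L(\gamma)/L(\epsilon)$. As a function of $\rho$, the exponent $\kappa$ is Lipschitz and is constant for $\rho\ge1$. Let $\gamma\uparrow\epsilon$ in Theorem 2 and $\gamma\downarrow\epsilon$ in Theorem 3, and use continuity of $L$. $\square$

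### 4.5 Weight states

The following argument is a query version of the lower bound for random access codes [14].

**Proposition 1.** *Let $n\ge10$, $\eta>0$, $h=\lceil\ln(9n)/\eta\rceil$ and $W\le T-2h$. Suppose an algorithm with window $W$ outputs, on every Boolean input, a sample within total variation distance $1/4$ of the distribution proportional to $\exp(\eta\sum_{t\le T}g_t(i))$. Then it makes $\Omega(n)$ queries.*

*Proof.* Let the first $h$ columns equal $z\in\{0,1\}^n$, followed by zero columns up to round $T-h$. Let $\psi(z)$ be the state after that round. For a given $i$, let the last $h$ columns have entry $1$ in row $i$ and $1-z_j$ in every other row $j$.

If $z_i=0$, the target distribution is uniform. If $z_i=1$, it gives $i$ probability at least $0.9$. The two output distributions are therefore at distance at least $0.8-\frac12=0.3$.

The first $h$ columns expire before the last $h$ appear, and the last $h$ do not depend on $z_i$. So the same unitary completes both runs, and $\|\psi(z)-\psi(z\oplus e_i)\|\ge0.3$ for all $z$ and $i$. Apply Lemma 5 to the first $T-h$ rounds, with $z$ uniform. $\square$

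## 5 Conclusion

For fixed accuracy, gains fixed in advance, and horizons between $\omega(\log n)$ and $\mathrm{poly}(n)$, we have determined the query exponent of quantum learning with any window. At the horizon used in [13], no learner with the worst-case guarantee (1) keeps the quadratic speedup without access to a constant fraction of the history. On longer horizons, coherent counters reduce the required window by up to a factor of three.

Several questions remain open.

- Does the same exponent hold against adaptive gains? Theorem 3 still applies, but Algorithm 1 relies on the gains being independent of its samples.
- What is the trade-off for intermediate windows when $\epsilon$ is polynomially small?
- Can the query bound be matched in gates? Algorithm 1 uses qubits for every expert, although few are excited at any time.
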